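# Reliability of Parallel Status Updating: The Effect of Keeping Devices in Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many monitoring applications require that the Age of Information (AoI) almost never exceed a deadline $d$. Redundant devices help, but a device occupied by an obsolete update is unavailable when a fresh one is needed. This work determines, to first order for short deadlines, the best exponent of the AoI violation probability over all causal sampling policies with instantaneous feedback. The *Basic System* has $N$ non-preemptive devices with exponential service times, whose rates lie in a fixed positive interval and sum to $\mu$. As $d\to0$ with $Nd^2\to\infty$, its optimal exponent is asymptotic to $\mu d/\ln(1/d)$, whereas zero-wait sampling attains only order $\mu d^2$. The *Hybrid System* also receives instantaneous Poisson updates at rate $\lambda$. If $\mu/\lambda\to y\in(0,\infty)$, $d\to0$ and $Nd/\ln(1/d)\to\infty$, optimal sampling multiplies the zero-wait exponent by $U(y)$, where $U$ is the renewal function of the distribution with tail $1/(1+y)$. Both results follow from one formula, which is proved by a non-asymptotic converse and an explicit policy that keeps devices in reserve.

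## I. Introduction

In fire detection or remote control, a rare period of stale information can matter more than the typical delay. The Age of Information (AoI), which is the age of the freshest update held by the monitor [1], then has to stay below a deadline with very high probability.

For a single server, the choice of sampling times is well understood. The zero-wait (ZW) policy, which samples whenever the server is free, need not be optimal [2]. Optimal policies are known for nondecreasing age penalties [3], and tail risk has recently been optimized with preemption [4].

Another line of work uses parallel servers [5], [6]. Chen *et al.* [7] combined ZW devices that have exponential service times (type 1) with devices that deliver Poisson updates instantly (type 2). They derived the average AoI and observed numerically that a large budget is best spent on type-2 devices alone. For the tail of the AoI, Fidler *et al.* [8] gave statistical bounds for parallel systems. Akar and Ulukus obtained exact distributions for two servers under ZW and a freeze/preempt policy [9], and for the Erlang loss system [10], where they also computed how many servers a violation target requires. These tail results evaluate prescribed policies. To our knowledge, the optimal violation exponent of many non-preemptive devices has not been determined.

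This leads to a question about the system of [7]: *how reliable can it be if devices may be kept idle until the monitor is in danger?* Idle devices can all be started when the AoI grows. However, one delivery can make the other updates obsolete while their devices stay busy. A false alarm therefore leaves the system exposed, and the policy must balance the present deadline against later ones.

Delayed redundancy is familiar from hedged requests [11], [12], and spending heavily on rare events is familiar from feedback coding [13]. What is determined here is the optimal tradeoff when successive deadlines share a finite pool that recovers slowly. We assume instantaneous feedback and exponential service rates in a fixed positive interval. The contributions are as follows.

- For the *Basic System*, the optimal exponent is asymptotic to $\mu d/\ln(1/d)$ when $N^{-1/2}\ll d\ll1$. This exceeds the ZW exponent by an unbounded factor. The gain requires coordination, since ZW is first-order optimal among policies whose devices act independently.
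- For the *Hybrid System*, the optimal exponent is asymptotic to $E_{\rm ZW}\,U(\mu d/E_{\rm ZW})$ in the short-deadline regime (2) below. Here $E_{\rm ZW}$ is the ZW exponent and $U$ is a Pareto renewal function.
- For unit-rate devices, short deadlines and large budgets, we find the deployment that maximizes the exponent. If type-2 devices are more expensive, it spends a positive share of the budget on each type.

## II. System Model

This section describes the system, the policies and the performance metric.

### A. Multi-Queue Status Update System

There are $N\ge1$ type-1 devices. When an idle device $i$ is *started*, it samples the source and delivers the update after an independent exponential time of rate $\mu_i$. Service cannot be interrupted. We assume $\mu_i\in[\mu_-,\mu_+]$ for fixed constants $0<\mu_-\le\mu_+$, and write $\mu=\sum_i\mu_i$.

The $M$ type-2 devices generate an independent Poisson stream of total rate $\lambda$, whose updates are delivered instantly. Following [7], we call the case $\lambda=0$ the *Basic System* and the case $\lambda>0$ the *Hybrid System*.

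A *policy* decides when to start idle devices. It may be randomized and may use the entire past, including all deliveries. A policy is *local* if each device uses only the clock, its own past and private randomness. ZW is local. Initially all devices are idle and the AoI is zero.

### B. AoI Metric

Let $\Delta(t)$ be $t$ minus the latest generation time among the updates delivered by time $t$. The violation probability of a policy $\pi$ and the optimal exponent are
$$p^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\{\Delta(t)>d\}\,dt,\qquad E^*=-\ln\inf_\pi p^\pi .$$

Under ZW, the completions of each device form a Poisson process. A device both generates and delivers an update in a window exactly when it has at least two completions there. Hence
$$E_{\rm ZW}=-\ln p^{\rm ZW}=\lambda d+\sum_{i=1}^N\bigl(\mu_id-\ln(1+\mu_id)\bigr).\tag{1}$$

Limits are taken along sequences of systems in which $N$, $\lambda$, $d$ and the $\mu_i$ may all vary, and $a\sim b$ means $a/b\to1$. The *short-deadline regime* is
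$$d\to0,\qquad Nd^2+\frac{\lambda d}{\ln(1/d)}\to\infty.\tag{2}$$
In the Basic System, this says that the deadline is much shorter than one service time and that $p^{\rm ZW}\to0$.

## III. Renewal Analysis Framework

In this section and in Appendices A–D, time is measured in units of $d$, so that the deadline is $1$. Put
$$\nu_i=\mu_id,\quad \ell=\lambda d,\quad m=\sum_i\nu_i,\quad v=\sum_i\nu_i^2,\quad \delta=\max_i\nu_i,\quad \rho=\frac{\mu_+}{\mu_-}.$$
Then $\delta m/\rho\le v\le\delta m$. Under (2), we have $\delta\to0$ and $E_{\rm ZW}\sim\ell+v/2\to\infty$. Let $X(t)$ be the sum of $\nu_i$ over the devices idle at time $t$.

Define
$$F(y)=\frac y{1+y},\qquad U(y)=\sum_{n\ge0}F^{*n}(y),\qquad u=U',$$
where $F^{*n}$ is the $n$-fold convolution of the distribution $F$ on $[0,\infty)$. Thus $U(0)=1$.

**Lemma 1.** *The function $u$ is smooth and positive, with $u(0)=1$, $u'<0$ and*
$$\int_0^y\frac{u(r)}{1+y-r}\,dr=\frac y{1+y}.\tag{3}$$
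*As $y\to\infty$, $U(y)\sim y/\ln y$ and $u(y)\sim1/\ln y$. There is an absolute constant $C\ge1$ such that, for $y\ge0$ and $0<t\le1$,*
$$u(ty)\le C\bigl(1+\ln\tfrac1t\bigr)u(y),\qquad U(ty)-1\le Ct\bigl(2+\ln\tfrac1t\bigr)U(y).\tag{4}$$

**Lemma 2.** *Let $\alpha,\tau>0$ and $x\ge0$. Let $W$ be smooth on $[0,x]$, with $W(0)=\tau\alpha$ and $0<W'(r)\le\tau u(r/\alpha)$. Let $z(t)$ start at $x$, follow*
$$z'=-\frac{\alpha+x-z}{W'(z)}$$
*until it reaches $0$, and then stay there. Put*
$$w(t)=W(x)-\int_0^t(\alpha+x-z(r))\,dr.$$
*Then $w(t)=W(z(t))$ while $z(t)>0$, and $w(\tau)\le0$. If $W'(r)=\tau u(r/\alpha)$ throughout, then $w(\tau)=0$.*

*Proof of Lemmas 1 and 2:* See Appendix A. ∎

Informally, $W(x)$ is the exponent that a reserve $x$ can guarantee, and $\alpha+x-z$ is the rate of fresh deliveries once the reserve has fallen to $z$. The curve gives up guaranteed exponent exactly as fast as the continuing silence becomes improbable. Identity (3) makes this balance hold for every initial reserve.

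The next two bounds are non-asymptotic.

**Proposition 1.** *If $\delta<1$, every local policy satisfies $-\ln p^\pi\le\ell+v/(2(1-\delta))$.*

*Proof:* See Appendix B. ∎

**Proposition 2.** *Let $\alpha=\ell+2v+4/u(m)$. Every policy satisfies*
$$p^\pi\ge\tfrac14\exp\{-\alpha U(m/\alpha)\}.$$

*Proof:* See Appendix C. ∎

We now define the *reserve policy*. Fix $\varepsilon\in(0,1/4)$ and set
$$\theta=1-\varepsilon,\qquad K=C\bigl(1+\ln\tfrac2\varepsilon\bigr),\qquad \gamma=\frac{\varepsilon^5\delta m}{64\rho K},\qquad \alpha=\ell+\gamma,$$
$$W(x)=(1-2\varepsilon)\left[\alpha+\int_0^xu\Bigl(\frac{r+\varepsilon m}{\alpha}\Bigr)dr\right],\qquad 0\le x\le m.\tag{5}$$
This function is positive, increasing and concave. By Lemma 1, its extreme slopes $\kappa=W'(m)$ and $\bar\kappa=W'(0)$ satisfy $\bar\kappa\le\min\{1,K\kappa\}$.

The policy splits $X(t)$ into a *reserve* $x(t)$, initially $m$, and a *credit*, initially $0$. To *order* an amount is to move it from the reserve to the credit. Whenever the credit is at least $\delta$, an idle device $i$ is started and $\nu_i$ is subtracted from the credit. Such a device exists because $X\ge\delta$. When device $i$ completes, $\nu_i$ is added to the reserve. Let $Y_s(t)$ be the total amount ordered during $[s,t]$. Orders follow four rules.

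1. At each time $s=j\varepsilon$, $j\ge1$, open a *request*. Order $\min\{\gamma,x\}$ and set the request's counter $g$ to this amount.
2. While $g<\theta/\bar\kappa$, the request is *probing*. It orders at rate $\varepsilon g(\ell+g)/2$ and adds these orders to $g$. Once $g\ge\theta/\bar\kappa$, possibly at its opening, it stops probing and becomes *urgent*.
3. While an urgent request is open, also order at rate $(\ell+Y_s(t))/W'(x(t))$, where $s$ is the opening time of the oldest open urgent request.
4. A request opened at $s$ is closed when an update generated at or after $s$ is delivered. It is also closed at $s+\varepsilon$ if it is still probing, and at $s+1$ in any case.

The rates in rules 2 and 3 are zero while $x=0$. At most one request is probing at any time, and at most $1/\varepsilon+1$ are urgent.

## IV. Violation Exponent of the Multi-Queue Status Update System

We state the optimal exponent of each system and then draw a consequence for deployment.

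### A. The Violation Exponent of the Basic System

**Theorem 1.** *In the Basic System, if $d\to0$ and $Nd^2\to\infty$, then*
$$E^*\sim\frac{\mu d}{\ln(1/d)}.$$
*The best exponent among local policies is asymptotic to $E_{\rm ZW}\sim\frac12d^2\sum_i\mu_i^2$.*

*Proof:* See Appendix D. ∎

For example, take $\mu_i=1$ and $d=(\ln N)/\sqrt N$. The violation probability of ZW is $\exp\{-(\frac12+o(1))\ln^2N\}$, while the optimum is $\exp\{-(2+o(1))\sqrt N\}$.

**Corollary 1.** *In the Basic System with $\mu_i=1$, let $d\to0$ and $Ld\ln(1/d)\to\infty$. The least number of devices for which some policy has $p^\pi\le e^{-L}$ is asymptotic to $L\ln(1/d)/d$. Under ZW it is asymptotic to $2L/d^2$.*

*Proof:* See Appendix E. ∎

### B. The Violation Exponent of the Hybrid System

**Theorem 2.** *Let $\lambda\ge0$. In the regime (2),*
$$E^*\sim E_{\rm ZW}\,U\!\left(\frac{\mu d}{E_{\rm ZW}}\right).\tag{6}$$
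*The reserve policy asymptotically attains any prescribed fraction less than one of this value if $\varepsilon$ is small enough. In particular, if $\mu/\lambda\to y\in(0,\infty)$, $d\to0$ and $Nd/\ln(1/d)\to\infty$, then*
$$E_{\rm ZW}\sim\lambda d,\qquad E^*\sim\lambda d\,U(y).$$

*Proof:* See Appendix D. ∎

**Corollary 2.** *Let every device have rate $1$, so that $\mu=N$ and $\lambda=M$. Fix $k>1$ and impose the budget $N+kM\le B$. Let $d\to0$ and $Bd/\ln(1/d)\to\infty$. The equation*
$$\frac{U(y)}{u(y)}-y=k$$
*has a unique root $y_k\in(0,\infty)$. Deployments that maximize $E^*$ satisfy $N/M\to y_k$ and $E^*\sim Bd\,u(y_k)$. Deployments that maximize $E_{\rm ZW}$ satisfy $N/B\to0$ and $E_{\rm ZW}\sim Bd/k$.*

*Proof:* See Appendix E. ∎

**Remark 1.** By (1), the exponents of the two device types add under ZW. Under optimal sampling they are superadditive. If $d\to0$, $Nd^2\to\infty$ and $\mu/\lambda\to y\in(0,\infty)$, the two separate optimal exponents sum to $(1+o(1))\lambda d$, but the joint exponent is $(U(y)+o(1))\lambda d$. Intuitively, silence of the type-2 stream is a warning that occupies no type-1 device.

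## V. Numerical Results

Equation (3) determines the expansion
$$U(y)=1+y-\tfrac12y^2+\tfrac12y^3-\tfrac{13}{24}y^4+\cdots.$$
Table I was computed by re-expanding this series in powers of $y/(1+y)$. Its entries are rounded values of the limiting formulas, not simulations of finite systems.

**Table I. Limiting exponent ratios in the Hybrid System**

| $y=\mu/\lambda$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $E^*/E_{\rm ZW}\to U(y)$ | 1.42 | 1.74 | 2.28 | 3.17 |
| Cost ratio $k$ for which $y_k=y$ | 1.5 | 1.9 | 2.6 | 3.8 |
| Gain $k\,u(y_k)$ over the best ZW deployment | 1.06 | 1.14 | 1.29 | 1.54 |

When the two types have equal total rate, optimal sampling thus turns a ZW violation probability $p$ into $p^{U(1)+o(1)}$, with $U(1)\approx1.74$ and no additional devices.

## VI. Conclusion

We determined the first-order optimal AoI violation exponent in the regime (2) for parallel non-preemptive exponential devices with comparable rates and instantaneous feedback. Keeping devices in reserve improves the ZW exponent by a factor given by a Pareto renewal function. The factor is unbounded in the Basic System, and it changes the optimal deployment in the Hybrid System. The exact exponent at a fixed deadline, the Basic System with $Nd^2$ bounded, and delayed feedback remain open.

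## Appendix

### A. Proof of Lemmas 1 and 2

The renewal density solves $u=F'+F'*u$, where $F'(y)=(1+y)^{-2}$. It is therefore smooth and positive, with $u(0)=1$. Conditioning on the last renewal in $[0,y]$ gives
$$\frac1{1+y}+\int_0^y\frac{u(r)}{1+y-r}\,dr=1,$$
which is (3).

Monotonicity of $u$ is a classical consequence of a decreasing failure rate [14]. We verify the strict form by a Kaluza-type argument. Put $h=-u'$. Differentiating (3) gives
$$\int_0^y\frac{h(r)}{1+y-r}\,dr=\frac y{(1+y)^2}.$$
Multiplying by $1+y$ and differentiating again gives
$$(1+y)h(y)=\frac1{(1+y)^2}+\int_0^y\frac{r\,h(r)}{(1+y-r)^2}\,dr.$$
Thus $h(0)=1$ and $h$ cannot have a first zero, so $u'<0$.

The Laplace–Stieltjes transform of $U$ is
$$\left(s\int_0^\infty\frac{e^{-sy}}{1+y}\,dy\right)^{-1}\sim\frac1{s\ln(1/s)},\qquad s\downarrow0.$$
Karamata's theorem states that a nondecreasing function with transform asymptotic to $s^{-1}\Lambda(1/s)$, where $\Lambda$ is slowly varying, is asymptotic to $y\Lambda(y)$. If its density is monotone, that density is asymptotic to $\Lambda(y)$ [15, Sec. XIII.5]. This gives both limits.

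Consequently, $u(y)\ln(e+y)$ lies between two positive constants on $[0,\infty)$. The inequality $\ln(e+y)\le(1+\ln\frac1t)\ln(e+ty)$ gives the first part of (4). Integrating it over $t$ and using $yu(y)\le U(y)$ gives the second. This proves Lemma 1.

For Lemma 2, $w$ and $W(z)$ have the same initial value and the same derivative while $z>0$. By (3), the curve reaches $0$ at time
$$t_1=\int_0^x\frac{W'(r)}{\alpha+x-r}\,dr\le\frac{\tau x}{\alpha+x}.$$
Hence $w(\tau)=\tau\alpha-(\tau-t_1)(\alpha+x)\le0$. Both inequalities are equalities when $W'(r)=\tau u(r/\alpha)$. ∎

### B. Proof of Proposition 1

For $t>1$, let $\beta_i(t)$ be the probability that device $i$ both generates and delivers an update in $[t-1,t]$. Its completion intensity is at most $\nu_i$. Hence $\beta_i(t)\le\delta$, and its expected number of starts in $[0,T]$ is at most $1+\nu_iT$.

An update generated at $s$ is delivered by $t$ with conditional probability at most $\nu_i(t-s)$. A union bound over starts, integrated over $t$, gives
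$$\int_1^T\beta_i(t)\,dt\le\tfrac12\nu_i(1+\nu_iT).$$
Under a local policy the devices and the type-2 stream are independent, so
$$\mathbb P\{\Delta(t)>1\}=e^{-\ell}\prod_i(1-\beta_i(t))\ge\exp\Bigl\{-\ell-\frac{\sum_i\beta_i(t)}{1-\delta}\Bigr\}.$$
Average over $t\in[1,T]$, apply Jensen's inequality and let $T\to\infty$. ∎

### C. Proof of Proposition 2

In this proof, $W(x)=\alpha U(x/\alpha)$ with $\alpha$ as in the proposition. Since $\alpha\ge1$, we have $W'\ge u(m)$ on $[0,m]$.

*Step 1: Choice of a starting level.* Fix a policy and $T\ge2e^{W(m)}$. Let $S$ be uniform on $[0,T]$ and independent of the system. Define
$$G(r)=\frac1T\int_0^{T+1}\mathbb P\{X(s)\le r\}\,ds.$$
This is a right-continuous step function with finitely many steps, and $W$ is increasing. Hence $Ge^{-W}$ attains its maximum $Q$ over $[0,m]$ at some point $x$. Since $G(m)\ge1$, we have $Q\ge e^{-W(m)}$. For $0\le t\le1$ and $0\le r\le m$,
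$$\mathbb P\{X(S+t)\le r\}\le G(r)\le Qe^{W(r)}.\tag{7}$$
Moreover, $G(x)\ge Q\ge2/T$, so
$$\mathbb P\{X(S)\le x\}\ge G(x)-\frac1T\ge\tfrac12Qe^{W(x)}.$$

Let $R$ be the total rate of the devices that are busy at $S$ and finish their current update by $S+1$. Given the history up to $S$, its mean is at most $\sum_i\nu_i(1-e^{-\nu_i})\le v$. By Markov's inequality, the event $D=\{X(S)\le x,\ R\le2v\}$ satisfies
$$\mathbb P(D)\ge\tfrac14Qe^{W(x)}.\tag{8}$$

*Step 2: A differential inequality.* Let $D_t$ be the event that $D$ occurs and no update generated after $S$ is delivered by $S+t$. Put $q(t)=\mathbb P(D_t)$.

Let $V(t)$ be the total rate of the devices started in $(S,S+t]$. On $D_t$ these devices are all still busy, so $X(S+t)\le X(S)+R-V(t)$. Therefore
$$V(t)\le2v+\int_0^x\mathbf 1\{X(S+t)\le r\}\,dr\qquad\text{on }D_t.$$

Enlarge the history at $S$ by the residual service times of the updates then in service. This makes $D$ measurable at $S$. The service times of later updates and the later type-2 arrivals are independent of the added information. Hence the first delivery of an update generated after $S$ still has intensity $\ell+V(t)$. With (7), for almost every $t\in[0,1]$,
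$$-q'(t)=\mathbb E\bigl[(\ell+V(t))\mathbf 1_{D_t}\bigr]\le\Psi(q(t)),$$
where
$$\Psi(q)=(\ell+2v)q+\int_0^x\min\{q,Qe^{W(r)}\}\,dr.$$

*Step 3: Comparison.* Take $z$ and $w$ from Lemma 2 with $\tau=1$, and put $q_0(t)=\frac14Qe^{w(t)}$. By (8), $q_0(0)\le q(0)$. If $z=z(t)>0$, then
$$\int_0^zQe^{W(r)}\,dr\le\frac{Qe^{W(z)}}{u(m)}=\frac{4q_0(t)}{u(m)}.$$
If $z=0$, the integral vanishes. Splitting the integral in $\Psi$ at $z$ gives, in both cases,
$$\Psi(q_0)\le\Bigl(\ell+2v+\frac4{u(m)}+x-z\Bigr)q_0=(\alpha+x-z)q_0=-q_0'.$$
Since $\Psi$ is Lipschitz, the scalar comparison principle yields
$$q(1)\ge q_0(1)=\tfrac14Q\ge\tfrac14e^{-W(m)}.$$

Almost surely no update is generated exactly at $S$, so $D_1$ implies $\Delta(S+1)>1$. Letting $T\to\infty$ proves the proposition. ∎

### D. Proof of Theorems 1 and 2

Write $a=E_{\rm ZW}$ and $f(\alpha)=\alpha U(m/\alpha)$. The function $f$ is increasing, because $U$ is concave and $U(0)>0$. Also $f(a)\ge a\to\infty$. We must show that $E^*\sim f(a)$, and for this we may pass to subsequences freely.

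*Step 1: The upper bound.* We first claim that
$$f(\alpha)\sim f(a)\quad\text{if }\ \alpha=\ell+c_1v+c_2\ln(e+m),\tag{9}$$
where $c_1$ stays in a compact subset of $(0,\infty)$ and $c_2\ge0$ stays bounded. There are two cases.

- *$m/a$ is bounded.* Then $v\le\delta m=o(a)$ and $\ln(e+m)=o(a)$. Thus $\alpha\sim\ell\sim a$, and continuity of $U$ gives (9).
- *$m/a\to\infty$.* Then $\alpha/a$ is bounded away from zero and $\alpha=O(a+\ln m)=o(m)$. If $a\ge\ln m$, then $\ln(\alpha/a)=O(1)$. Otherwise $\ln(\alpha/a)=O(\ln\ln m)$ and $\ln(m/a)\sim\ln m$. Either way $\ln(m/\alpha)\sim\ln(m/a)$, and Lemma 1 gives (9).

Since $1/u(m)=O(\ln(e+m))$, Proposition 2 and (9) give $E^*\le(1+o(1))f(a)$.

*Step 2: Parameters for the lower bound.* If $m$ is bounded, then $f(a)\sim a\sim\ell$. Every policy has exponent at least $\ell$, so there is nothing more to prove. Assume therefore that $m\to\infty$, and use the reserve policy with a fixed $\varepsilon$. From now on, $\alpha$ and $W$ are as in (5). Put
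$$b=\frac{\varepsilon^3\kappa\delta m}{32\rho}.$$
Then $2\bar\kappa\gamma/\varepsilon\le\varepsilon b$, because $\bar\kappa\le K\kappa$. We claim that eventually
$$\delta\le\min\{1,\ \varepsilon m/2,\ b\},\qquad\int_\gamma^\infty\frac{2\,dg}{\varepsilon g(\ell+g)}<\varepsilon.\tag{10}$$

For the first part, $\alpha\to\infty$, so eventually $\kappa m\ge\frac12m\,u(2m)\to\infty$. For the second part, (2) lets us assume that $v\to\infty$ or $\ell/\ln(1/\delta)\to\infty$. In the former case the integral is at most $2/(\varepsilon\gamma)\to0$. In the latter case $\gamma\ge\delta$ eventually, so the integral is at most $\frac2{\varepsilon\ell}\ln(1+\ell/\delta)\to0$.

The credit stays below $\delta$ after each instant's starts. Hence the devices started in $[s,t]$ have total rate at least $Y_s(t)-\delta$. Until an update generated at or after $s$ is delivered, the intensity of such a delivery is therefore at least
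$$\ell+Y_s(t)-\delta.\tag{11}$$

*Step 3: Failure of one request.* Fix an opening time $s$ and put $x_0=x(s-)$. Let $\mathcal A_s$ be the event that no update generated at or after $s$ is delivered by $s+\theta$. We show that, on $\mathcal A_s$,
$$\int_0^\theta\bigl(\ell+Y_s(s+t)\bigr)\,dt\ge W(x_0)-\gamma.\tag{12}$$

If $x_0\le\gamma$, rule 1 gives $Y_s\ge x_0$. Then (12) follows from $W(x_0)\le(1-2\varepsilon)(\ell+\gamma+x_0)$.

Otherwise, put $x_1=x_0-\gamma$ and $\xi(t)=x_0-Y_s(s+t)$. The function $\xi$ is nonincreasing, $\xi(0)\le x_1$, and $x(s+t)\ge\xi(t)$. Suppose that $\xi(t)>0$ for some $t\in[\varepsilon,\theta]$. Then the reserve has been positive throughout $[s,s+t]$. By (10), the request became urgent before $s+\varepsilon$, and on $\mathcal A_s$ it is still open. The oldest urgent request was opened no later than $s$. Rule 3 and the concavity of $W$ therefore give, for almost every such $t$,
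$$\xi'\le-\frac{\ell+Y_s}{W'(\xi)}=-\frac{\alpha+x_1-\xi}{W'(\xi)}.$$

Let $z$ be the curve of Lemma 2 with $x=x_1$ and $\tau=1-2\varepsilon$. All jumps of $\xi$ are downward, so separation of variables gives $\xi(\varepsilon+t)\le z(t)$ for $0\le t\le\tau$. By Lemma 2, the integral in (12) is at least
$$\int_0^\tau(\alpha+x_1-z(t))\,dt\ge W(x_1)\ge W(x_0)-\gamma,$$
where the last step uses $W'\le1$. This proves (12).

The indicator that no such delivery has occurred, multiplied by the exponential of its integrated intensity, is a nonnegative supermartingale starting at $1$. Thus (11) and (12) give
$$\mathbb P(\mathcal A_s)\le e^{\gamma+\delta}\,\mathbb E\,e^{-W(x(s-))}.\tag{13}$$

*Step 4: Depletion of the reserve.* We use an exponential drift argument in the spirit of [16]. Let $A$ be the number of open urgent requests. Let $\varphi=1+\bar\kappa g/\varepsilon$ if a request is probing, and put $g=0$ and $\varphi=1$ otherwise. Define
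$$Z=e^{-\theta W(x)}\,\varepsilon^{-A}\,\varphi.$$
We have $1\le\varphi\le1/\varepsilon$. A probing request becomes urgent exactly when $\varphi$ reaches $1/\varepsilon$, so this conversion leaves $Z$ unchanged. Closing a request cannot increase $Z$. The remaining changes are of three kinds.

- *Openings.* An opening multiplies $Z$ by at most
$$e^{\bar\kappa\gamma}(1+\bar\kappa\gamma/\varepsilon)\le e^{2\bar\kappa\gamma/\varepsilon}\le e^{\varepsilon b}.$$
This covers a request that is urgent at once, since then $1/\varepsilon\le1+\bar\kappa\gamma/\varepsilon$.

- *Continuous orders.* Let $H=\ell+Y_s(t)$ for the oldest urgent request, and $H=0$ if there is none. Let $r_2$ and $r_3$ be the rates in rules 2 and 3. Since $\theta W'\le\bar\kappa\le\bar\kappa/(\varepsilon\varphi)$,
$$\frac{d\ln Z}{dt}=\theta W'(x)(r_2+r_3)+\frac{\bar\kappa r_2}{\varepsilon\varphi}\le\theta H+\frac{2\bar\kappa r_2}{\varepsilon\varphi}\le\theta H+\varepsilon\Bigl(1-\frac1\varphi\Bigr)(\ell+g).\tag{14}$$

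- *Deliveries.* A delivery multiplies $Z$ by at most $f_1f_2f_3$. Here $f_1=\varepsilon$ if it closes the oldest urgent request, $f_2=1/\varphi$ if it closes the probing request, and $f_3=e^{-\theta\kappa\nu_i}$ if it comes from type-1 device $i$. Each factor is $1$ otherwise. Since $f_1,f_2\ge\varepsilon$,
$$1-f_1f_2f_3\ge(1-f_1)+\varepsilon(1-f_2)+\varepsilon^2(1-f_3).\tag{15}$$

By (11), the oldest urgent request and the probing request, when present, are closed at rates at least $H-\delta$ and $\ell+g-\delta$, respectively. Type-1 deliveries occur at rate $m-X\ge m-x-\delta$, and each has $1-f_3\ge\kappa\delta/(4\rho)$.

Sum (15) against these rates and subtract the result from (14). The terms in $H$ and $\ell+g$ cancel, leaving an error of at most $(\theta+\varepsilon)\delta=\delta$. The drift $\mathcal LZ$ between scheduled openings and closings therefore satisfies
$$\mathcal LZ\le\Bigl[\delta-\frac{\varepsilon^2\kappa\delta}{4\rho}(m-x-\delta)^+\Bigr]Z.$$
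By (10), the bracket is always at most $b$, and it is at most $-3b$ when $x\le\theta m$. When $x>\theta m$,
$$Z\le Z_0:=\varepsilon^{-(1/\varepsilon+2)}e^{-\theta W(\theta m)}.$$
Hence $\mathcal LZ\le-3bZ+4bZ_0$ in every state.

For a fixed system, $Z$ and all rates are bounded, so Dynkin's formula applies. With $\zeta_j=\mathbb E Z(j\varepsilon-)$, it gives
$$\zeta_{j+1}\le e^{-2\varepsilon b}\zeta_j+\tfrac43Z_0\bigl(1-e^{-3\varepsilon b}\bigr).$$
Therefore
$$\limsup_{j\to\infty}\zeta_j\le\frac43Z_0\,\frac{1-e^{-3\varepsilon b}}{1-e^{-2\varepsilon b}}\le2Z_0.\tag{16}$$

*Step 5: Conclusion.* For every $t\ge2$ there is an opening time $s\in[t-1,t-1+\varepsilon)$, and $\Delta(t)>1$ implies $\mathcal A_s$. Since $e^{-W(x)}\le Z$, (13) and (16) give $p^\pi\le2e^{\gamma+\delta}Z_0$. Concavity and positivity give $W(\theta m)\ge\theta W(m)$, so
$$-\ln p^\pi\ge\theta^2W(m)-\gamma-O_\varepsilon(1).$$
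With $y=m/\alpha$, (4) and (5) give
$$W(m)=(1-2\varepsilon)\alpha\bigl[1+U((1+\varepsilon)y)-U(\varepsilon y)\bigr]\ge(1-2\varepsilon)\Bigl[1-C\varepsilon\bigl(2+\ln\tfrac1\varepsilon\bigr)\Bigr]f(\alpha).$$
Next, $f(\alpha)\ge f(\gamma)=\gamma U(m/\gamma)$ and $m/\gamma\to\infty$, so $\gamma=o(f(\alpha))$. The ratio $\gamma/v$ lies between positive constants, so (9) gives $f(\alpha)\sim f(a)$. Consequently,
$$\liminf\frac{-\ln p^\pi}{f(a)}\ge(1-\varepsilon)^2(1-2\varepsilon)\Bigl[1-C\varepsilon\bigl(2+\ln\tfrac1\varepsilon\bigr)\Bigr].$$
The right side tends to $1$ as $\varepsilon\downarrow0$. Together with Step 1, this proves (6).

Under the hypotheses of the last statement of Theorem 2, (2) holds and $v=o(\ell)$. Hence $a\sim\ell$ and $m/a\to y$, which proves that statement.

For Theorem 1, we have $a\sim v/2$, so $m/a$ is of order $1/d$. Lemma 1 gives $f(a)\sim m/\ln(1/d)$. The claim about local policies follows from (1) and Proposition 1. ∎

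### E. Proof of Corollaries 1 and 2

For Corollary 1, fix $c>0$ and take $N\sim cL\ln(1/d)/d$. Then $Nd^2\to\infty$, and Theorem 1 gives $E^*\sim cL$. The target is thus eventually attainable if $c>1$ and unattainable if $c<1$. Since extra devices can be left idle, $E^*$ is nondecreasing in $N$, and the first claim follows. The second follows from (1).

For Corollary 2, consider feasible deployments with $(N/B,M/B)\to(n_1,n_2)$.

- If $n_2>0$, then (2) holds, and Theorem 2 gives $E^*/(Bd)\to n_2U(n_1/n_2)$.
- If $n_2=0$, the parameter $\alpha$ in Proposition 2 is $o(Bd)$. Since $U(y)=o(y)$, we get $E^*\le\ln4+\alpha U(Bd/\alpha)=o(Bd)$.

By compactness, it remains to maximize this limit subject to $n_1+kn_2\le1$. For a fixed ratio $y=n_1/n_2$, the maximum is $U(y)/(y+k)$. The derivative of this function has the sign of $u(y)(y+k)-U(y)$. That expression equals $k-1>0$ at $y=0$ and is strictly decreasing because $u'<0$. It must change sign, since $U(y)/(y+k)\to0$. Its unique zero $y_k$ is therefore the unique maximizer, and the maximum equals $u(y_k)$.

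Finally, (1) gives $E_{\rm ZW}=Md+o(Bd)$ uniformly over feasible deployments, which proves the claim for ZW. ∎
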